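# Polynomial-size conic approximations for low-risk two-sided chance constraints under Gaussian mixtures with nonproportional covariances

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Two-sided chance constraint; Gaussian mixture; Second-order cone programming; Sorting network

## Abstract

Two-sided chance constraints under Gaussian mixture distributions describe the operating limits of power systems with skewed forecast errors. The known asymptotically tight second-order cone (SOC) approximation requires proportional component covariances and a risk level $\epsilon\le w_{\min}/2$, where $w_{\min}$ is the smallest mixture weight. In this paper, we remove the proportionality requirement. Let the $K$ covariances be positive definite, let $\kappa$ be the largest condition number of one relative to another, and let $\Phi$ be the standard normal distribution function. For

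$$\epsilon\le w_{\min}\min\{1/2,\ 2\Phi(-\sinh(\tfrac14\ln\kappa))\},$$

we construct a single SOC system that accepts only feasible decisions and accepts every decision whose violation probability is at most $(1-\delta)\epsilon$. The system has no integer variables. Its size is polynomial in the dimension, $K$, and $1/\delta$, although with a very large exponent. The bound on $\epsilon$ equals $w_{\min}/2$ for all $\kappa\le12.5$. For $w_{\min}\le1/3$, no larger bound in terms of $w_{\min}$ and $\kappa$ is possible for convex approximations of any size. We also give a weight-free sufficient condition, and a formulation with $O(K^2/\delta)$ cones for a narrower range of risk levels.

## 1. Introduction

Generation, voltage, and line flow limits are two-sided, and renewable generation makes the limited quantities random. After linearization of the power flow equations, each limit leads to a two-sided chance constraint (TCC). Lubin, Bienstock, & Vielma (2015) proved that a TCC is convex under a Gaussian distribution when the risk level $\epsilon$ is at most $1/2$. Forecast errors are often skewed, however, which motivates Gaussian mixture (GM) models.

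Fathabad, Cheng, Pan, & Yang (2023) treated mixtures whose covariances are all multiples of one matrix. Their Theorem 1 gives second-order cone (SOC) inner approximations of a TCC. The optimal values converge if a strictly feasible point exists and $\epsilon$ is at most half of the smallest weight. Yi, Maldonado, & Subramanyam (2025) adapted this method to low-dimensional mixtures fitted to individual constraints. Proportionality is central to the method: it lets one variable represent all standard deviations, so that a perspective transformation applies. Unrestricted mixture fits do not generally have this property.

For general covariances, Hu, Sun, & Zhu (2022) use spatial branch-and-bound, and Dey, Mehrotra, & Subramanyam (2025) reach any prescribed accuracy with nonconvex mixed-binary quadratic programs. These methods address one-sided constraints and do not need a small risk level, but they require global search. The conditional value-at-risk and Bernstein approximations studied by Hu, Li, Zhu, & Zhang (2026) are convex but are not tight in general. Another line of work proves that various chance constraints become convex at small risk levels; Henrion & Strugarek (2008), for example, treat independent Gaussian rows.

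Convexity alone does not supply a small conic formulation. A TCC becomes an SOC system once the risk is allocated among the $2K$ component tails. Taking the convex hull over a grid of allocations, as in Balas (1998), produces exponentially many blocks in $K$. Our main step is to avoid this enumeration. We pass the allocation through a sorting network and keep copies of the decision only along pairs of paths in the network.

Several ingredients have precedents. The copies are linked in the manner of Sherali & Adams (1990). Goemans (2015) used sorting networks to formulate the permutahedron. Tracing a disagreement between two inputs through a monotone circuit is due to Karchmer & Wigderson (1990), and Bazzi, Fiorini, Huang, & Svensson (2017) used that idea to build extended formulations; see also Fiorini, Huynh, & Weltge (2021). Here the network matches surplus units of risk with missing units, which reduces validity to an inequality for two tails.

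For mixtures with positive definite covariances, our contributions are as follows:

- We give an SOC inner approximation of size polynomial in the dimension, $K$, and $1/\delta$. Below an explicit risk threshold, it loses at most a fraction $\delta$ of the risk budget (Theorem 1). To our knowledge, no such formulation was known for nonproportional covariances.
- We obtain the same guarantee below a second threshold, which depends on the means and covariances but not on the weights. Below either threshold, strict feasibility implies convergence of the optimal values.
- We show that the first threshold is the best possible in the worst case when the smallest weight is at most $1/3$ (Proposition 4). Thus, polynomial size is attainable up to the point where convex approximation itself can fail.
- The exponent in Theorem 1 is too large for computation. We therefore also give a formulation with $O(K^2/\delta)$ cones that is tight on a narrower range (Theorem 2).

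Section 2 describes the model. Section 3 develops the formulations and proves these results. Section 4 concludes.

## 2. Mathematical model

We write $[n]=\{1,\dots,n\}$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $Q:=1-\Phi$.

### 2.1. TCC under a general GM distribution

Given affine functions $h_1(x)\in\mathbb R^n$ and $h_0(x)\in\mathbb R$, bounds $l_b<u_b$, and $\epsilon\in(0,1)$, consider

$$\mathbb P\big(l_b\le h_1(x)^\top\xi+h_0(x)\le u_b\big)\ge1-\epsilon. \tag{1}$$

Let $V(x)$ be the violation probability, so that the feasible set is $X(\epsilon):=\{x:V(x)\le\epsilon\}$. The following assumption is in force throughout.

**Assumption 1.** $\xi\sim\sum_{k=1}^Kw_k\mathcal N(\mu_k,\Sigma_k)$, where $w_k>0$, $\sum_kw_k=1$, and $\Sigma_k\succ0$.

Let $w_{\min}:=\min_kw_k$, and define

$$\kappa:=\max_{j,k}\frac{\lambda_{\max}(\Sigma_j^{-1}\Sigma_k)}{\lambda_{\min}(\Sigma_j^{-1}\Sigma_k)},\qquad \theta^*:=\sinh\big(\tfrac14\ln\kappa\big).$$

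Rescaling individual covariances does not change $\kappa$, and $\kappa=1$ exactly when they are proportional. The weight-free condition uses

$$R:=\max_{j,k}\|\Sigma_j^{-1/2}(\mu_k-\mu_j)\|,\qquad \tau:=\max_{j,k}\lambda_{\max}(\Sigma_j^{-1}\Sigma_k)^{1/2}.$$

There are $m:=2K$ *tails*. The upper tail $k$ and the lower tail $K+k$ inherit the weight, mean, and covariance of component $k$. Their slacks are

$$a_k(x):=u_b-h_0(x)-\mu_k^\top h_1(x),\qquad a_{K+k}(x):=h_0(x)+\mu_k^\top h_1(x)-l_b.$$

For any $y=(a,h)\in\mathbb R^m\times\mathbb R^n$, put

$$\sigma_i(h):=\sqrt{h^\top\Sigma_ih},\qquad r_i(y):=w_iQ\big(a_i/\sigma_i(h)\big).$$

If $h=0$, we set $r_i(y)=0$ for $a_i\ge0$ and $r_i(y)=w_i$ otherwise. With the affine map $y(x):=(a(x),h_1(x))$, we have $V(x)=\sum_{i=1}^mr_i(y(x))$.

### 2.2. Margins and risk allocations

For a *margin* $\theta\ge0$, let

$$X_\theta(\epsilon):=\{x\in X(\epsilon):a_i(x)\ge\theta\sigma_i(h_1(x))\ \ \forall i\in[m]\}.$$

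The margin $\theta=0$ corresponds to constraint (12b) of Fathabad et al. (2023).

**Definition 1.** A margin $\theta$ is *redundant* if $X_\theta(\epsilon)=X(\epsilon)$. It is *admissible* if, for all tails $i\ne j$ and all $z,z'\ge\theta$,

$$w_iQ(z)+w_jQ(z')\le\epsilon\quad\Longrightarrow\quad\operatorname{arsinh}z+\operatorname{arsinh}z'\ge\tfrac12\ln\kappa.$$

**Lemma 1.** *(a) Every $\theta\ge\theta^*$ is admissible. (b) The margin $0$ is admissible if $\epsilon\le2w_{\min}Q(\theta^*)$. (c) A margin $\theta$ is redundant if $\epsilon\le\max\{w_{\min}Q(\theta),Q(R+\tau\theta)\}$.*

**Proof.** Part (a) is immediate. For (b), the function $\psi(\alpha):=Q(\sinh\alpha)$ is strictly decreasing. It is convex on $[0,\infty)$ because $\psi''(\alpha)=\phi(\sinh\alpha)\sinh^3\alpha$. If $z=\sinh\alpha$ and $z'=\sinh\beta$ satisfy the premise in Definition 1, then

$$2\psi\big(\tfrac{\alpha+\beta}2\big)\le Q(z)+Q(z')\le\epsilon/w_{\min}\le2\psi\big(\tfrac14\ln\kappa\big).$$

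Hence $\alpha+\beta\ge\frac12\ln\kappa$.

For (c), suppose that $y(x)=(a,h)$ has $a_i<\theta\sigma_i(h)$. If $h=0$, then $V(x)=1$. Otherwise, $V(x)>w_{\min}Q(\theta)$. Moreover, every tail $j$ on the same side as $i$ satisfies

$$a_j\le a_i+|h^\top(\mu_i-\mu_j)|<(\tau\theta+R)\sigma_j(h).$$

The weights of these tails sum to one, so $V(x)>Q(R+\tau\theta)$ as well. Thus $x\notin X(\epsilon)$. □

Fix $\delta\in(0,1)$, and divide the risk into $L:=\lceil m/\delta\rceil$ units of size $\gamma:=\epsilon/L$. For $\ell\in[L]$, define

$$\zeta_{i\ell}:=Q^{-1}\big(\min\{\ell\gamma/w_i,\ Q(\theta)\}\big),\qquad C_i(\ell):=\{(a,h):a_i\ge\zeta_{i\ell}\,\sigma_i(h)\}.$$

Since $\zeta_{i\ell}\ge\theta\ge0$, membership in $C_i(\ell)$ is an SOC constraint. It holds if and only if $a_i\ge\theta\sigma_i(h)$ and $r_i(y)\le\ell\gamma$. An *allocation* is a vector $e\in[L]^m$ with $\sum_ie_i=L$.

**Lemma 2.** *For every $x\in X_\theta((1-\delta)\epsilon)$, there is an allocation $e$ with $y(x)\in\bigcap_iC_i(e_i)$.*

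**Proof.** The positive integers $\lfloor r_i(y(x))/\gamma\rfloor+1$ sum to at most $(1-\delta)L+m\le L$. Increase one of them until the sum is $L$. □

## 3. Reformulation techniques for TCC

There are $\binom{L-1}{m-1}$ allocations. In this section, we cover all of them by one SOC system of polynomial size that admits no infeasible decision.

### 3.1. An inequality with a common multiplier

We begin with a variant of Wielandt's inequality.

**Lemma 3.** *For $h\ne0$ and $v\in\mathbb R^n$, let*

$$p_i:=\frac{h^\top\Sigma_iv}{\sigma_i(h)^2},\qquad q_i:=\Big(\frac{\sigma_i(v)^2}{\sigma_i(h)^2}-p_i^2\Big)^{1/2}.$$

*If $\alpha,\beta\ge0$ and $\alpha+\beta\ge\frac12\ln\kappa$, then $|p_i-p_j|\le q_i\sinh\alpha+q_j\sinh\beta$.*

**Proof.** If $v$ is a multiple of $h$, then $p_i=p_j$. Otherwise, the Gram matrix of $(h,v)$ with respect to $\Sigma_i/\sigma_i(h)^2$ is

$$G_i=\begin{pmatrix}1&p_i\\p_i&p_i^2+q_i^2\end{pmatrix}\succ0.$$

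Up to a common factor, the eigenvalues of $G_i^{-1}G_j$ are the extreme values of $\sigma_j^2/\sigma_i^2$ on the span of $h$ and $v$. Their ratio is therefore at most $\kappa$. Dividing the trace by the square root of the determinant gives

$$\frac{(p_i-p_j)^2+q_i^2+q_j^2}{q_iq_j}\le\kappa^{1/2}+\kappa^{-1/2}\le2\cosh(\alpha+\beta).$$

Expand $\cosh(\alpha+\beta)$ and use $2q_iq_j\cosh\alpha\cosh\beta\le q_i^2\cosh^2\alpha+q_j^2\cosh^2\beta$. This yields $(p_i-p_j)^2\le(q_i\sinh\alpha+q_j\sinh\beta)^2$. □

For a nonempty $I\subseteq[m]$, let

$$Y_I:=\Big\{y=(a,h):a_i\ge\theta\sigma_i(h)\ \ \forall i\in I,\quad\sum_{i\in I}r_i(y)\le\epsilon\Big\}.$$

Given $y^0=(a^0,h^0)$ with $h^0\neq0$, put $z_i^0:=a_i^0/\sigma_i(h^0)$ and

$$g_i(y):=-\nabla r_i(y^0)^\top(y-y^0)=\frac{w_i\phi(z_i^0)}{\sigma_i(h^0)}\Big(a_i-z_i^0\,\frac{h^\top\Sigma_ih^0}{\sigma_i(h^0)}\Big). \tag{2}$$

Note that $g_i$ is linear, with no constant term. The next inequality is of the type introduced by Hanson (1981). What matters is that one multiplier serves all tails in $I$.

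**Proposition 1.** *Let $\theta$ be admissible, and let $y^0,y\in Y_I$ with $h^0\ne0$. Then there is $\rho\ge0$ such that*

$$g_i(y)\ge\rho\,\big(r_i(y^0)-r_i(y)\big)\qquad\forall i\in I. \tag{3}$$

*We can take $\rho>0$ unless $h$ is a nonpositive multiple of $h^0$.*

**Proof.** If $h$ is a nonpositive multiple of $h^0$, then (2) gives $g_i(y)\ge0$ for $i\in I$, and $\rho=0$ works. Otherwise, the segment $(a(t),h(t)):=(1-t)y^0+ty$ has $h(t)\ne0$ on $[0,1]$. By convexity of $\sigma_i$, it satisfies the margin constraints of $Y_I$.

First, suppose that the whole segment lies in $Y_I$. Regard $\sigma_i$, $z_i:=a_i/\sigma_i$, and $r_i$ as functions of $t$. The quantities of Lemma 3 at $h(t)$, with $v=h-h^0$, satisfy $p_i=\sigma_i'/\sigma_i$ and $q_i^2=\sigma_i''/\sigma_i$. Since $(z_i\sigma_i)''=0$, we have $z_i''=-2p_iz_i'-q_i^2z_i$. Hence

$$r_i'=-w_i\phi(z_i)z_i',\qquad r_i''=w_i\phi(z_i)\big(z_i(z_i')^2+2p_iz_i'+z_iq_i^2\big). \tag{4}$$

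By admissibility and Lemma 3, the intervals $[p_i-z_iq_i,\ p_i+z_iq_i]$, $i\in I$, intersect pairwise. They therefore all contain $c(t):=\max_{i\in I}(p_i-z_iq_i)$, which is continuous in $t$. It follows that

$$r_i''+2cr_i'=w_i\phi(z_i)\big(z_i(z_i')^2+2(p_i-c)z_i'+z_iq_i^2\big)\ge w_i\phi(z_i)\,z_i\,(|z_i'|-q_i)^2\ge0.$$

With $E(t):=\exp(2\int_0^tc)$, every $Er_i'$ is thus nondecreasing. Integrating $r_i'(t)\ge r_i'(0)/E(t)$ and using $r_i'(0)=-g_i(y)$ proves (3) with $\rho=(\int_0^1E^{-1})^{-1}>0$. Also, $E\sum_{i\in I}r_i'$ is nondecreasing, so $\sum_{i\in I}r_i$ attains its maximum at an endpoint.

Next, we show that the segment does lie in $Y_I$. For $\Delta\ge0$, let

$$M(\Delta):=\max_{t\in[0,1]}\sum_{i\in I}r_i\big(a(t)+\Delta\mathbf 1,\ h(t)\big).$$

This function is continuous and tends to zero as $\Delta\to\infty$. If $M(0)>\epsilon$, then $M(\Delta)=\epsilon$ for some $\Delta>0$. The shifted segment lies in $Y_I$, so by the first part its maximum is attained at an endpoint. Both shifted endpoints have risk strictly below $\epsilon$, a contradiction. □

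### 3.2. Tight approximation of polynomial size

A *comparator* receives two bits and returns their minimum and maximum. Ajtai, Komlós, & Szemerédi (1983) constructed, for every $N\ge2$, a network of comparators that sorts any $N$ inputs and has depth $d\le c_0\log N$, where $c_0$ is an absolute constant.

Take such a network with $N:=mL$. Add $m$ *sources*, one per tail, each feeding $L$ of the input wires. The sources and comparators are the *nodes* of an acyclic directed multigraph. Each *wire* either joins two nodes or is an output of the network.

A *state* of a source is a number $\ell\in[L]$, which puts ones on its first $\ell$ wires and zeros on the rest. A state of a comparator is a pair of input bits. In both cases, the state determines the bits on all wires incident to the node. Running the network on an allocation gives a state to every node. The output is always the sorted string with $L$ ones, which we call the *standard output*.

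A *branch* is the node set of a directed path starting at a source. A set of nodes is *local* if it is contained in the union of two branches. A *pattern* $s$ assigns a state to each node of a local set $\operatorname{dom}s$. It is *consistent* if:

- the two ends of a wire give it the same bit whenever both lie in $\operatorname{dom}s$;
- every output bit determined by $s$ agrees with the standard output;
- $s(j)+s(k)\le L$ for distinct sources $j,k\in\operatorname{dom}s$.

We introduce a vector variable $y_s\in\mathbb R^{m+n}$ for each pattern and impose

$$y_\emptyset=y(x), \tag{5a}$$

$$y_s=\sum_{s'\text{ extends }s\text{ to }v}y_{s'}\qquad\text{if }v\notin\operatorname{dom}s\text{ and }\operatorname{dom}s\cup\{v\}\text{ is local}, \tag{5b}$$

$$y_s=0\qquad\text{if }s\text{ is not consistent}, \tag{5c}$$

$$y_s\in C_i(s(i))\qquad\text{for every source }i\in\operatorname{dom}s. \tag{5d}$$

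The sum in (5b) has one term for each state of $v$. We write $y_{i,\ell}$ for the variable of the pattern that only assigns state $\ell$ to source $i$.

To analyze (5), fix $B\in\{0,\dots,L\}^m$ with $\sum_iB_i=L$. Run the network with ones on the first $B_i$ wires of each source $i$. This gives every wire a *reference bit* and produces the standard output. Given a state of a node, an incident wire is *positive* if its bit exceeds the reference bit, *negative* if its bit is smaller, and *discrepant* in either case.

At a comparator, the discrepant wires can be divided into pairs of two kinds:

1. an incoming and an outgoing wire of the same sign;
2. two incoming wires of opposite signs.

Indeed, both outputs are nondecreasing functions of the input sum, and they preserve that sum. If the sum equals the reference sum, no output is discrepant, and the inputs are either both nondiscrepant or of opposite signs. If it exceeds the reference sum by $u\in\{1,2\}$, then exactly $u$ inputs and $u$ outputs are positive, and no wire is negative. The remaining case is symmetric. Fix one such pairing for each comparator and state, and call paired wires *partners*.

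A *route* consists of a walk between two sources, whose inner nodes are comparators, together with a consistent pattern on exactly the nodes of the walk. Wires may be traversed in either direction. The first wire must be positive, the last must be negative, and consecutive wires must be partners at the node between them. The two sources are distinct, since a source in a fixed state cannot have wires of both signs.

**Lemma 4.** *Suppose that (5b) and (5c) hold. If $\omega$ is a discrepant wire of source $i$ in state $\ell$, then $y_{i,\ell}$ is the sum of $y_s$ over all routes that have $\omega$ as their first or last wire and whose pattern $s$ satisfies $s(i)=\ell$.*

**Proof.** Start with the pattern $i\mapsto\ell$ and walk along $\omega$. On reaching a node without a state, branch over its states and discard the inconsistent patterns. At a comparator, continue along the partner of the arrival wire. This partner exists because, by consistency, the wire has the same bit at both ends. Stop on reaching a source.

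The walk initially moves forward along wires of one sign. It cannot enter an output wire, since a consistent pattern has no discrepant output. Hence it meets a pair of the second kind, changes sign, and turns backward. The partner of an outgoing wire is always an incoming wire of the same sign, so the walk then continues backward until it reaches a source.

The forward part and the backward part each lie in a branch. Thus all domains encountered are local, and (5b) applies at each branching. By (5c), the discarded terms vanish. Therefore $y_{i,\ell}$ is the sum of the variables at the remaining leaves.

Each such leaf is a route, read in reverse if $\omega$ is negative. Conversely, partnership is symmetric and restrictions of consistent patterns are consistent. Each route in the statement is therefore reached exactly once, by choosing the states in its pattern. □

**Proposition 2.** *Let $\theta$ be admissible, and let $P_\delta$ be the projection of (5) onto $x$. Then*

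$$X_\theta((1-\delta)\epsilon)\subseteq P_\delta\subseteq X_\theta(\epsilon). \tag{6}$$

**Proof.** For the first inclusion, take the allocation $e$ of Lemma 2. Set $y_s=y(x)$ if $s$ agrees with the run of the network on $e$, and $y_s=0$ otherwise. All constraints in (5) hold.

For the second inclusion, take a solution of (5) and write $y(x)=(a,h)$. Since $y(x)=\sum_\ell y_{i,\ell}$, constraint (5d) and the triangle inequality give $a_i\ge\theta\sigma_i(h)$ for all $i$.

Suppose that $V(x)>\epsilon$. Then $h\ne0$, and there is $\Delta>0$ such that $y^0:=(a+\Delta\mathbf 1,h)$ satisfies $\sum_ir_i(y^0)=\epsilon$. This point belongs to every $Y_I$. The functions (2) at $y^0$ satisfy

$$\sum_ig_i(y(x))=-\Delta\sum_i\frac{w_i\phi(z_i^0)}{\sigma_i(h)}<0. \tag{7}$$

We show that (5) forces this sum to be nonnegative.

Put $b_i:=r_i(y^0)/\gamma$, so that $\sum_ib_i=L$. The polytope defined by $\lfloor b_i\rfloor\le B_i\le\lceil b_i\rceil$ and $\sum_iB_i=L$ has integral vertices and contains $b$. Hence there is a random vertex $B$ with $\mathbb EB=b$. For an integer $\ell$, the difference $\ell-B_i$ is either zero or has the same strict sign as $\ell-b_i$. Consequently,

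$$\mathbb E|\ell-B_i|=|\ell-b_i|. \tag{8}$$

Fix a realization of $B$, and consider a route from source $j$ to source $k$ with pattern $s$. Then $s(j)>B_j$ and $s(k)<B_k$, so $s(j)>b_j$ and $s(k)<b_k$. By (5d) and $s(j)+s(k)\le L$, we have $y_s\in Y_{\{j,k\}}$. Proposition 1 and (5d) provide $\rho\ge0$ with

$$g_i(y_s)\ge\rho\gamma\,(b_i-s(i)),\qquad i\in\{j,k\}.$$

The multiplier cancels when we combine these two inequalities:

$$\frac{g_j(y_s)}{|s(j)-b_j|}+\frac{g_k(y_s)}{|s(k)-b_k|}\ge-\rho\gamma+\rho\gamma=0. \tag{9}$$

Sum (9) over all routes, and group the terms by source, state, and end wire. Source $i$ in state $\ell$ has $|\ell-B_i|$ discrepant wires. By Lemma 4 and the linearity of $g_i$,

$$\sum_i\sum_{\ell\ne b_i}\frac{|\ell-B_i|}{|\ell-b_i|}\,g_i(y_{i,\ell})\ge0.$$

Taking expectations and using (8) gives $\sum_i\sum_{\ell\ne b_i}g_i(y_{i,\ell})\ge0$. If $\ell=b_i$, then $r_i(y_{i,\ell})\le r_i(y^0)$, and Proposition 1 with $I=\{i\}$ gives $g_i(y_{i,\ell})\ge0$. Therefore

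$$\sum_ig_i(y(x))=\sum_i\sum_\ell g_i(y_{i,\ell})\ge0,$$

which contradicts (7). □

We next turn to optimal values. Let $f$ be continuous, and let $D$ be a convex set describing any other constraints. Define

$$f^*:=\inf\{f(x):x\in D\cap X(\epsilon)\},\qquad f_\delta^*:=\inf\{f(x):x\in D\cap P_\delta\}.$$

**Proposition 3.** *Let $\theta$ be admissible and redundant, and let $\{P_\delta\}$ be any sets satisfying (6). If $V(\bar x)<\epsilon$ for some $\bar x\in D$, then $f_\delta^*\to f^*$ as $\delta\to0$. If, in addition, $f^*$ is attained at a point near which $f$ is Lipschitz, then $f_\delta^*-f^*=O(\delta)$, with a constant depending on the instance.*

**Proof.** By redundancy, $X((1-\delta)\epsilon)\subseteq P_\delta\subseteq X(\epsilon)$. In particular, $f_\delta^*\ge f^*$. It suffices to show that each $x\in D\cap X(\epsilon)$ is within distance $O(\delta)$ of $D\cap P_\delta$. If $V(x)<\epsilon$, then $x\in P_\delta$ for small $\delta$.

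If $V(x)=\epsilon$, then $h_1(x)\ne0$. Put $y^0=y(x)$ and $x_t=(1-t)x+t\bar x$. The derivative of $V(x_t)$ at zero is $-\sum_ig_i(y(\bar x))$. It is negative if Proposition 1, applied with $I=[m]$, gives $\rho>0$. Otherwise, $h_1(\bar x)$ is a nonpositive multiple of $h_1(x)$. By (2), each $g_i(y(\bar x))$ is then at least a positive multiple of $a_i(\bar x)\ge0$. Since $a_k(\bar x)+a_{K+k}(\bar x)=u_b-l_b>0$, the derivative is again negative.

Thus $V(x_t)\le\epsilon-ct$ for some $c>0$ and all small $t>0$. For small $\delta$, taking $t=\delta\epsilon/c$ gives $x_t\in D\cap P_\delta$. □

The results above combine into our main theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, for all $\epsilon,\delta\in(0,1)$, there is a system of linear and SOC constraints, with at most $n(2K/\delta)^C$ constraints and continuous auxiliary variables, whose projection $P_\delta$ satisfies*

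$$X_{\theta^*}((1-\delta)\epsilon)\subseteq P_\delta\subseteq X(\epsilon).$$

*Suppose further that $\epsilon\le\max\{\epsilon_1,\epsilon_2\}$, where*

$$\epsilon_1:=w_{\min}\min\{\tfrac12,\ 2Q(\theta^*)\},\qquad\epsilon_2:=Q(R+\tau\theta^*).$$

*Then*

$$X((1-\delta)\epsilon)\subseteq P_\delta\subseteq X(\epsilon). \tag{10}$$

*In this case, if (1) holds strictly at some point of $D$, then $f_\delta^*\to f^*$. The error is $O(\delta)$ if $f^*$ is also attained at a point near which $f$ is Lipschitz.*

**Proof.** Use (5) with $\theta=0$ if $\epsilon\le\epsilon_1$, and with $\theta=\theta^*$ otherwise. By Lemma 1, this margin is admissible, and it is redundant when $\epsilon\le\max\{\epsilon_1,\epsilon_2\}$. Propositions 2 and 3 give all claims except the size bound.

A branch with at least one comparator is specified by an input wire and at most $d-1$ binary choices. Hence there are at most $m+N(2^d-1)\le N2^d$ branches. Two branches contain at most two sources and $2d$ comparators, and a pattern either omits each such node or gives it a state. The number of patterns is therefore at most

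$$(N2^d)^2(L+1)^2\,5^{2d}=N^2(L+1)^2\,100^d.$$

Each pattern contributes $m+n$ variables and at most two SOC constraints. It occurs on the right of at most $2d+2$ vector equations (5b), and in at most one equation (5c). The bound follows from $d\le c_0\log N$ and $N\le(2K/\delta)^3$. □

**Remark 1.** For $\kappa=1$, we have $\theta^*=0$ and $\epsilon_1=w_{\min}/2$. This recovers the guarantees of Theorem 1 of Fathabad et al. (2023), with a different and larger formulation. The threshold stays at $w_{\min}/2$ as long as $\theta^*\le\Phi^{-1}(3/4)$, which includes all $\kappa\le12.5$. For $\kappa=81$ and $\kappa=256$, it is about $0.18\,w_{\min}$ and $0.06\,w_{\min}$, respectively.

**Remark 2.** The threshold $\epsilon_2$ is useful even for proportional covariances, where it equals $Q(R)$. For example, $R\le1.6$ allows $\epsilon=0.05$ with any number of components. In contrast, $\epsilon\le w_{\min}/2$ forces $K\le10$ at that risk level.

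### 3.3. Sharpness of the risk threshold

The next result shows that, for $w_{\min}\le1/3$, the threshold $\epsilon_1$ cannot be replaced by a larger function of $w_{\min}$ and $\kappa$, whatever the size of the formulation.

**Proposition 4.** *Let $0<w\le1/3$, $\bar\kappa\ge1$, and $\bar\theta=\sinh(\frac14\ln\bar\kappa)$. Suppose that $w\min\{\frac12,2Q(\bar\theta)\}<\epsilon<w$. Then there is a TCC with $n=2$, $K=3$, $w_{\min}=w$, and $\kappa\le\bar\kappa$ for which no convex set satisfies (10) when $\delta$ is sufficiently small.*

**Proof.** Take weights $(w,w,1-2w)$, a scalar decision $t$, $h_1(t)=(1,t)^\top$, $h_0=0$, and $l_b=-2T$. Call a component *remote* if it is $\mathcal N((-T,0)^\top,I)$. For fixed $t$, the risks of remote components and of all lower tails vanish as $T\to\infty$. It therefore suffices to arrange that the limiting violation probability $V_\infty$ satisfies $V_\infty(\pm t)<\epsilon<V_\infty(0)$ for some $t$.

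If $\epsilon>w/2$, let the first component be $\mathcal N(0,I)$ and the others remote. Choose $u_b$ with $wQ(u_b)>\epsilon$. Then $V_\infty(t)=wQ(u_b/\sqrt{1+t^2})$ exceeds $\epsilon$ at zero and tends to $w/2$ as $|t|\to\infty$.

If $\epsilon\le w/2$, define $z$ by $2wQ(z)=\epsilon$, so that $0<z<\bar\theta$. Put $\beta=\tanh(\frac14\ln\bar\kappa)$, $c=\beta(z-1/z)$, and $u_b=z$. Let the third component be remote, and let

$$\Sigma_{1,2}=\begin{pmatrix}1&\pm\beta\\\pm\beta&1\end{pmatrix},\qquad\mu_{1,2}=(0,\mp c)^\top.$$

Then $\kappa=((1+\beta)/(1-\beta))^2=\bar\kappa$, the function $V_\infty$ is even, and $V_\infty(0)=\epsilon$. At $t=0$, the first tail has $p_1=\beta$, $q_1^2=1-\beta^2$, and $z_1'=c-z\beta=-\beta/z$. By (4) and $z<\bar\theta=\beta/\sqrt{1-\beta^2}$,

$$V_\infty''(0)=2w\phi(z)\big((1-\beta^2)z-\beta^2/z\big)<0.$$

Hence $V_\infty(\pm t)<\epsilon$ for some small $t>0$. A slight decrease of $u_b$ preserves these inequalities and makes $V_\infty(0)>\epsilon$. □

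### 3.4. A smaller formulation with a larger margin

The constant $C$ inherits the very large depth constant of the sorting network. With a larger margin, the network can be avoided by extending the common-variable idea of Lubin et al. (2015) and Fathabad et al. (2023).

Choose $\Sigma_0\succ0$, $\eta_i>0$, and $\theta\ge0$ such that

$$\Sigma_0\preceq\Sigma_i/\eta_i\preceq(1+\theta^2)\Sigma_0\qquad\forall i\in[m]. \tag{11}$$

This is always possible with $\Sigma_0=\Sigma_1$ and $\theta=\sqrt{\kappa-1}$. Put $A_i:=(\Sigma_i/\eta_i-\Sigma_0)^{1/2}$. With $(a,h)=y(x)$ and nonnegative variables $\lambda,\lambda_{i\ell},\nu_{i\ell}$, impose, for $i\in[m]$ and $\ell\in[L]$,

$$\|\Sigma_0^{1/2}h\|\le\lambda,\qquad\sum_\ell\lambda_{i\ell}=\lambda,\qquad\sum_{i,\ell}\ell\,\lambda_{i\ell}\le L\lambda, \tag{12a}$$

$$\|A_ih\|\le\sum_\ell\nu_{i\ell},\qquad\nu_{i\ell}\le\theta\lambda_{i\ell},\qquad a_i\ge\sqrt{\eta_i}\sum_\ell\zeta_{i\ell}\sqrt{\lambda_{i\ell}^2+\nu_{i\ell}^2}. \tag{12b}$$

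This system needs $m+1$ cones of dimension $n+1$ and $mL=O(K^2/\delta)$ cones of dimension three.

**Theorem 2.** *Under Assumption 1 and (11), the projection $P_\delta$ of (12) satisfies (6). If $\epsilon\le\max\{w_{\min}Q(\theta),Q(R+\tau\theta)\}$, it also satisfies (10), and Proposition 3 applies.*

**Proof.** For the first inclusion in (6), take $e$ from Lemma 2. Set $\lambda_{i,e_i}=\lambda=\|\Sigma_0^{1/2}h\|$ and $\nu_{i,e_i}=\|A_ih\|$, and set the other variables to zero. By (11), $\nu_{i,e_i}\le\theta\lambda$. Since $\eta_i(\lambda^2+\nu_{i,e_i}^2)=\sigma_i(h)^2$, all constraints hold.

Conversely, take a solution of (12). If $\lambda=0$, then $h=0$ and $a\ge0$, so $x\in X_\theta(\epsilon)$. Suppose that $\lambda>0$, and consider $G(u,v):=Q^{-1}(u)\sqrt{1+v^2}$ on $(0,Q(\theta)]\times[0,\theta]$. With $z=Q^{-1}(u)\ge\theta\ge v$, its Hessian has nonnegative diagonal entries and determinant

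$$\frac{z^2-v^2}{\phi(z)^2(1+v^2)}\ge0.$$

Thus $G$ is convex. Let $\bar u_i:=\sum_\ell(\lambda_{i\ell}/\lambda)Q(\zeta_{i\ell})\le Q(\theta)$. Jensen's inequality, applied to the terms with $\lambda_{i\ell}>0$, gives

$$a_i\ge\sqrt{\eta_i}\,\lambda\,G\Big(\bar u_i,\sum_\ell\nu_{i\ell}/\lambda\Big)\ge Q^{-1}(\bar u_i)\,\sigma_i(h).$$

Hence the margin constraints hold, and

$$V(x)\le\sum_iw_i\bar u_i\le\gamma\sum_{i,\ell}\ell\,\lambda_{i\ell}/\lambda\le\epsilon.$$

Finally, the stated bound on $\epsilon$ makes $\theta$ redundant by Lemma 1(c). Condition (11) gives $\kappa\le(1+\theta^2)^2$, so $\theta^*\le\theta^2/(2\sqrt{1+\theta^2})\le\theta$. Thus $\theta$ is also admissible. □

## 4. Conclusion

Asymptotically tight SOC approximation of a TCC does not require proportional covariances. For positive definite components and $\epsilon\le\max\{\epsilon_1,\epsilon_2\}$, one SOC system of size polynomial in $n$, $K$, and $1/\delta$ is safe and loses at most a fraction $\delta$ of the risk budget. For $w_{\min}\le1/3$, convex approximation can fail immediately above $\epsilon_1$.

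The general construction is a complexity result, and we have not tested either formulation numerically. Two questions remain open: whether the full range of Theorem 1 can be reached with a small exponent, and whether the size can be made polynomial in $\log(1/\delta)$ on that range.
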